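# Function approximation at sparse grid rates on bounded domains with a smooth boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor product wavelets on a sparse grid approximate functions of mixed smoothness on a cube at a rate that depends on the dimension only through a logarithm. We determine how much boundary regularity guarantees the same rate on a domain of general shape, when the function is given and smooth on that domain only. Such a function need not have an equally smooth extension, even from a disk. We study $L^2$ approximation from linear spaces of dimension $n$, for functions with square integrable derivatives up to an integer order $r$ in each of $d$ variables. If the boundary is of class $C^s$ with $s>d-1$, the optimal error is asymptotically equal to that on a cube of the same volume, and has order $n^{-r}(\log n)^{r(d-1)}$. If $1\le s\le d-1$, it is at most $n^{-rs/(d-1)}$ up to logarithms, and this exponent is sharp among $C^s$ domains. No convexity is assumed. For $s>d-1$ the optimal order is also attained using $n$ point samples, and by a wavelet extension frame of sufficient order to which $o(n)$ functions are added. We prove that these points and functions exist, but we do not give a fast algorithm to compute them.

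**Keywords** wavelet extension, sparse grids, mixed smoothness, general domains, Kolmogorov widths, Christoffel function

**Mathematics Subject Classification (2020)** 41A46, 41A63, 46E35, 65D15, 65T60

## 1 Introduction

A convenient way to approximate a function on a bounded domain $\Omega\subset\mathbb R^d$ is to restrict a tensor product basis from a bounding box. Coppé and Huybrechs [7] do this with wavelets and call the resulting redundant system a wavelet extension frame. They solve the associated least squares problem with $N$ unknowns in $\mathcal O(N^{3(d-1)/d})$ operations for $d>1$. Their grid is a full cartesian one, so an error of size $h^r$ takes $N\approx h^{-d}$ unknowns. As they point out, the compression properties of wavelets are not exploited.

On the box itself, compression removes the dimension from this exponent. Suppose that $f$ has square integrable derivatives up to order $r$ in each variable, including the mixed ones. Then the $n$ wavelets of a sparse grid give an $L^2$ error of order $n^{-r}(\log n)^{r(d-1)}$, and no space of dimension $n$ gives a better order [3, 6, 8, 11]. The asymptotic constant of the optimal error is known as well [15, 17].

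Much less is known when the domain is not a box. There are results for products of domains [12], for mapped boxes [13], and on extension from domains that satisfy a condition on the dyadic boxes they contain [16]. Adcock and Huybrechs [2] obtain a dimension-independent exponent on arbitrary domains, provided that $f$ has mixed smoothness on the whole bounding box. They leave open the case in which $f$ is smooth on $\Omega$ only [2, §2.3].

The usual reductions to a box fail in that case. Flattening the boundary destroys mixed smoothness. Covering $\Omega$ by cubes treats the functions of a single variable anew in each cube, which limits the exponent to $r/(d-1)$. Extension is not possible either. The function $(1-x_1)^{r-2/3}$ has mixed smoothness $r$ on the unit disk. It has no such extension to the plane, because its restriction to the horizontal diameter is not in $H^r(-1,1)$.

We show that the sparse grid rate nevertheless holds on every sufficiently smooth domain. Let $r\ge1$ be an integer. Let $a_n(\Omega)$ be the smallest worst-case $L^2$ error, over spaces of dimension less than $n$, for the unit ball of functions of mixed smoothness $r$ on $\Omega$. If the boundary is of class $C^s$ with $s>d-1$, then
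$$
a_n(\Omega)\sim\left(\frac{|\Omega|}{\pi^d(d-1)!}\,\frac{(\log n)^{d-1}}{n}\right)^r .
$$
The condition on $s$ grows with the dimension, and this is unavoidable. For every $s\ge1$, the exponent that is guaranteed on $C^s$ domains, up to logarithms, is exactly
$$
r\,\min\Big\{1,\frac{s}{d-1}\Big\}.
$$
These are Theorems 7 and 8. They are an analogue for mixed smoothness of the theorem of Netrusov and Safarov [19], who found the Hölder regularity that guarantees Weyl's law for the Neumann Laplacian.

The proof has two main steps. First, the region below the graph of a polynomial can be cut into few vertical columns, on each of which $f$ is a sum of terms that do extend. The terms resemble those of the anchored decomposition on a cube [18]. Second, the space of these terms is invariant under vertical translation. We deduce that a top layer of thickness $\delta$ accounts for a fraction $\mathcal O(\delta)$ of the degrees of freedom. This step uses a telescoping sum of log-determinants, a device familiar from Gaussian process regression [21]. To pass from polynomial to smooth boundaries we use Taylor polynomials on small cubes, as in Yomdin's quantitative Sard theory [22]. About $\delta^{-(d-1)/s}$ of them describe the boundary to within $\delta$. The product $\delta^{1-(d-1)/s}$ explains the threshold.

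We fix notation and recall the results for a cube in §2. In §3 we express the approximation problem in terms of a regularized Christoffel function. Polynomial boundaries are treated in §4, and the main theorems follow in §5. In §6 we return to wavelet extension frames. We show that a small enrichment makes them optimal in order when $s>d-1$, and that some enrichment can be necessary. We close in §7.

## 2 Mixed smoothness and wavelets

### 2.1 Spaces of mixed smoothness

The integers $d\ge2$ and $r\ge1$ are fixed, and all functions are real. For an open set $U\subset\mathbb R^d$, we write $H(U)$ for the Sobolev space $H^r_{\rm mix}(U)$ with norm
$$
\|f\|_{H(U)}^2=\sum_{\alpha\in\{0,\dots,r\}^d}\|\partial^\alpha f\|_{L^2(U)}^2 .
$$
We use the same notation in other dimensions. The norm is invariant under translations, and under permutations and reflections of the coordinates. On a box, $H$ is a tensor product of univariate Sobolev spaces. Hence the elements of $H(U)$ are continuous, and evaluation at a point of $U$ is a bounded functional.

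Suppose that the embedding $H(U)\to L^2(U)$ is compact, as it is for bounded Lipschitz domains. Then $H(U)$ has an orthonormal basis $(f_n)_{n\ge1}$ that is orthogonal in $L^2(U)$, with nonincreasing singular values $a_n(U)=\|f_n\|_{L^2(U)}\le1$. These are the optimal errors of §1. We put
$$
N_U(\lambda)=\#\{n: a_n(U)\ge\lambda^{-r}\},\qquad L(\lambda)=\lambda(\log\lambda)^{d-1},\qquad c_d=\frac1{\pi^d(d-1)!}.
$$

For an interval $I$ it is classical that $a_n(I)\sim(|I|/\pi n)^r$. The singular values for a cube $Q$ are products of these, and their asymptotic behaviour is [15]
$$
a_n(Q)\sim\big(c_d|Q|\,n^{-1}(\log n)^{d-1}\big)^r,\qquad\text{equivalently}\qquad N_Q(\lambda)\sim c_d|Q|\,L(\lambda). \tag{1}
$$

### 2.2 Wavelets on a sparse grid

Wavelets are needed only in §6. As in [7], we take compactly supported biorthogonal wavelets from a multiresolution analysis and periodize them on $(0,1)$. We assume that the primal wavelets $\psi_{jl}$ and the dual wavelets $\tilde\psi_{jl}$ are Riesz bases of $L^2$, and that $\tilde\psi$ has more than $r$ vanishing moments. Daubechies wavelets of order greater than $r$ are an example. The constant function is included at level $j=0$.

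Let $\Xi=(0,1)^d$. The sparse grid space $\mathcal V_J$ is spanned by the tensor products whose levels satisfy $j_1+\dots+j_d\le J$. Its dimension is $n_J\asymp L(2^J)$.

The standard univariate bound $\sum_{j,l}4^{rj}|\langle F,\tilde\psi_{jl}\rangle|^2\le C\|F\|_{H^r}^2$ for periodic $F$ carries over to tensor products. For periodic $F\in H(\Xi)$, the truncation $F_J\in\mathcal V_J$ of the wavelet series therefore satisfies (compare [8])
$$
\|F-F_J\|_{L^2(\Xi)}\le C\,2^{-rJ}\|F\|_{H(\Xi)} . \tag{2}
$$
Its coefficients have $\ell^2$ norm at most $C\|F\|_{L^2(\Xi)}$.

## 3 The approximation problem

### 3.1 The domain

For noninteger $s$, the class $C^s$ is the Hölder class $C^{\lfloor s\rfloor,\,s-\lfloor s\rfloor}$.

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is nonempty, bounded, open and of class $C^s$ for some real $s\ge1$. That is, near each boundary point it has the form $\{\varrho<0\}$, with $\varrho\in C^s$ and $\nabla\varrho\ne0$.

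By the implicit function theorem, the boundary is locally a graph in a coordinate direction. After a symmetry of the norm, we can write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$ and
$$
\Omega\cap\big(Y\times(0,3b)\big)=\{(y,t): y\in Y,\ 0<t<g(y)\}.
$$
Here $Y$ is an open cube, $0<b\le1/3$, $g\in C^s(\overline Y)$ and $|g-2b|<b/2$. We call this a chart. Its inner box is $Y'\times(b,3b)$, where $Y'$ is the concentric cube of half the side of $Y$.

We fix finitely many charts whose inner boxes cover $\partial\Omega$. Since $g$ is Lipschitz, there is a constant $C_0$ such that every point of $\Omega$ in an inner box satisfies
$$
\operatorname{dist}(x,\partial\Omega)\le g(y)-t\le C_0\operatorname{dist}(x,\partial\Omega). \tag{3}
$$

### 3.2 The regularized Christoffel function

For an open set $U$ and $\lambda\ge2$, define
$$
k_U(x)=\sup_{0\ne f\in H(U)}\frac{f(x)^2}{\|f\|^2_{L^2(U)}+\lambda^{-2r}\|f\|_{H(U)}^2},\qquad \mathcal D_U(\lambda)=\int_Uk_U .
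$$
The function $k_U$ is the reciprocal of the regularized Christoffel function [20]; see [14] for its use with redundant systems. It measures the local density of the degrees of freedom needed for accuracy $\lambda^{-r}$. Restriction to a subset decreases the denominator, so
$$
k_U\le k_{U'}\ \text{ on }U',\qquad\text{whenever }U'\subset U. \tag{4}
$$

**Lemma 1.** *Let the embedding $H(U)\to L^2(U)$ be compact, and let $\kappa=\int_0^\infty(1+u^{2r})^{-1}du$.*

1. *We have $N_U(\lambda)\le2\mathcal D_U(\lambda)$. For $c>0$, we have $N_U(\lambda)\sim cL(\lambda)$ if and only if $\mathcal D_U(\lambda)\sim\kappa cL(\lambda)$.*
2. *Let $E\subset U$ be measurable and $M\ge1$. Suppose that*
$$
\|f\|^2_{L^2(U)}\le M\big(\|f\|^2_{L^2(E)}+\lambda^{-2r}\|f\|^2_{H(U)}\big)\qquad\text{for all }f\in H(U). \tag{5}
$$
*Then at most $4M\int_Ek_U$ indices $n$ satisfy $a_n(U)^2\ge2M\lambda^{-2r}$.*

*Proof.* Expansion in the basis $(f_n)$ gives
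$$
k_U=\sum_n\frac{f_n^2}{a_n^2+\lambda^{-2r}},\qquad \mathcal D_U(\lambda)=\sum_n\frac{a_n^2}{a_n^2+\lambda^{-2r}}=\int_0^\infty\frac{dN_U(\nu)}{1+(\nu/\lambda)^{2r}} .
$$
The inequality in the first part is immediate. The equivalence is Karamata's theorem for the Stieltjes transform [5, Theorem 1.7.4], in the variable $\lambda^{2r}$.

For the second part, let $a_n^2\ge2M\lambda^{-2r}$. By (5),
$$
\|f_n\|^2_{L^2(E)}\ge \frac{a_n^2}{2M}\ge\frac{a_n^2+\lambda^{-2r}}{4M}.
$$
Each such index thus contributes at least $1/(4M)$ to $\int_Ek_U$. ∎

By (1) and (4), the integral of $k_\Omega$ over a fixed compact subset of $\Omega$ is $\mathcal O(L(\lambda))$. What remains is to estimate $k_\Omega$ near the boundary.

## 4 Domains below the graph of a polynomial

### 4.1 Semialgebraic sets

A set is semialgebraic if it is described by a Boolean combination of finitely many polynomial inequalities. Its complexity is a bound on the number and the degrees of these polynomials. A function is semialgebraic if its graph is. We use the following consequences of quantifier elimination and cell decomposition [4, 10].

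- A set defined from semialgebraic sets by a first-order formula is semialgebraic. This covers projections, interiors and suprema. A semialgebraic set differs from its interior by a null set.
- Let $\Phi$ be a semialgebraic function on a bounded set. Up to a null set, that set is a finite disjoint union of open cells $\{(x',x''):x'\in B',\ \alpha(x')<x''<\omega(x')\}$, where $x''$ is the last variable. Here $B'$ is open and semialgebraic, and $\alpha<\omega$ are continuous and semialgebraic. On each cell, $\Phi$ is $C^1$ and $\partial\Phi/\partial x''$ has constant sign, possibly zero.
- In a semialgebraic family of subsets of $(0,1)$, the length is a semialgebraic function of the parameters.

In each case, the number and the complexity of the resulting objects are bounded in terms of the dimension and the complexity of the data. The coefficients of the polynomials play no role. We use "boundedly many" and "bounded complexity" in this sense.

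**Lemma 2.** *Let $B\subset\mathbb R^p\times\mathbb R^q$ be bounded, open and semialgebraic, and let $\Phi:B\to\mathbb R$ be bounded and semialgebraic. Up to a null set, $B$ is a disjoint union of boundedly many open semialgebraic sets $A$ of bounded complexity, such that*
$$
\{z\in\mathbb R^q:(y,z)\in A,\ \Phi(y,z)>t\}
$$
*is connected or empty for all $y\in\mathbb R^p$ and $t\in\mathbb R$.*

*Proof.* We use induction on $q$. The case $q=0$ is trivial. For $q\ge1$, we may assume that $B$ is a single cell over a base $B'$, on which $\Phi$ is continuous and is monotone in $z_q$. Apply the induction hypothesis to $B'$ and $\Phi'=\sup_{z_q}\Phi$. For each resulting set $A'$, let $A$ be the part of $B$ above $A'$.

The displayed set is then open, and its fibres in the direction $z_q$ are intervals. Its projection along $z_q$ is the corresponding set for $A'$ and $\Phi'$, which is connected or empty. An open set with connected fibres and connected projection is connected. ∎

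The volume of a slice is in general not a semialgebraic function of its position. We therefore use a substitute $\mu(E)$ for the volume of a semialgebraic set $E\subset(0,1)^q$. For $q=0$, set $\mu(E)=|E|=1$ if $E$ is nonempty, and $\mu(E)=|E|=0$ otherwise. For $q\ge1$, let $E(z_1)$ be the slice at first coordinate $z_1$, and set
$$
\mu(E)=\sup_{u>0}\ u\,\big|\{z_1:\mu(E(z_1))>u\}\big| .
$$
In a semialgebraic family, $\mu$ is a semialgebraic function of the parameters, of bounded complexity.

For the rest of §4 we fix $0<\eta<1$ and write $\ell=1+\log(1/\eta)$.

**Lemma 3.** *We have $\mu(E)\le|E|\le\ell^{\,q}\max\{\mu(E),\eta\}$.*

*Proof.* Both inequalities follow by induction on $q$ and Fubini's theorem. The first uses $\mu(E)\le\int_0^1\mu(E(z_1))\,dz_1$. The second uses
$$
\int_0^1\max\{\mu(E(z_1)),\eta\}\,dz_1\le\eta+\int_\eta^1\frac{\mu(E)}u\,du\le\ell\max\{\mu(E),\eta\}. \qquad ∎
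$$

### 4.2 Extension from columns

Let $m\ge1$ and $0<b\le1/3$. Let $B_0\subset(0,1)^m$ be open and semialgebraic, and let $P$ be a polynomial with $b\le P\le3b$ on $B_0$. The column over an open set $B\subset B_0$ is
$$
B^P=\{(y,t):y\in B,\ 0<t<P(y)\}.
$$
In §4.2 and §4.3, the constants $C$ depend only on $m$, $r$, $b$, the degree of $P$ and the complexity of $B_0$.

For $S\subset\{1,\dots,m\}$ we always denote the complement by $T$. We write $y=(y_S,y_T)$ and
$$
B(y_S)=\{y_T:(y_S,y_T)\in B\},\qquad \partial_S^r=\prod_{i\in S}\partial_{y_i}^r,\qquad \mathcal H_S=H\big((0,1)^S\times\mathbb R\big).
$$
The multi-indices $\beta$ and $\gamma$ range over $\{0,\dots,r-1\}^T$.

**Lemma 4.** *There are at most $C\ell^C$ open sets $B\subset B_0$ that cover $B_0$ except for a set of measure at most $C\ell^C\eta$. Each $B$ comes with weights $w_S>0$, $S\subset\{1,\dots,m\}$, such that:*

1. *$|B(y_S)|\le w_S$ for all $S$ and $y_S$;*
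2. *for every $f\in H(B_0^P)$ there are $F_{S,\beta}\in\mathcal H_S$ with*
$$
f(y,t)=\sum_{S,\beta}y_T^\beta\,F_{S,\beta}(y_S,t)\ \text{ on }B^P,\qquad \sum_{S,\beta}w_S\|F_{S,\beta}\|^2_{\mathcal H_S}\le C\ell^C\|f\|^2_{H(B_0^P)} .
$$

*Proof.* We process the $2^m$ sets $S$ in order of nonincreasing cardinality. We maintain a family of open semialgebraic sets $B$ of bounded complexity, which starts as $\{B_0\}$ and does not depend on $f$. For each member $B$ we maintain the following properties.

- The weights and functions of the processed sets $S$ have been chosen. They satisfy statement 1 and the norm bound in statement 2.
- Let $u$ be $f$ minus the terms chosen so far. Then $\|u\|^2_{H(B^P)}\le C\ell^C\|f\|^2_{H(B_0^P)}$, and $\partial_S^ru=0$ on $B^P$ for every processed $S$.

These properties pass to open subsets of $B$. The last set to be processed is $S=\emptyset$, after which $u=0$. Let $S$ be the next set, and let $B$ be a member of the current family.

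*Step 1: subdivision.* By Lemma 2 we split $B$, up to a null set, into boundedly many sets $A$ for which every
$$
A(y_S;t)=\{z\in A(y_S):P(y_S,z)>t\}
$$
is connected or empty. On each $A$ we define the semialgebraic function
$$
R(y)=\mu\big(\{z\in A(y_S):P(y_S,z)\ge P(y)\}\big)\in[0,1].
$$

Fix $y_S$ and $\theta\ge\eta$. The points $y_T$ with $R(y)\le\theta$ are covered by the corresponding sets in the definition of $R$. These are nested superlevel sets, and by Lemma 3 each has measure at most $\ell^m\theta$. Hence
$$
\big|\{y_T\in A(y_S):R(y_S,y_T)\le\theta\}\big|\le\ell^m\theta . \tag{6}
$$

For each $\theta=2^{-i}\in[\eta,1]$, let $A_\theta$ be the interior of $\{y\in A:\theta/2<R(y)\le\theta\}$. There are at most $2\ell$ such sets. By (6) with $\theta=\eta$, they cover $A$ except for measure $\ell^m\eta$. The sets $A_\theta$ form the new family, and on $A_\theta$ we take $w_S=\ell^m\theta$. Statement 1 then follows from (6). By the definition of $R$ and Lemma 3, we also have
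$$
|A(y_S;t)|>\theta/2\qquad\text{for all }(y,t)\in A_\theta^P . \tag{7}
$$

*Step 2: the dependence on $y_T$.* Let $v=\partial_S^ru$ on $A^P$. For $i\in T$ the set $S\cup\{i\}$ has been processed, so $\partial_{y_i}^rv=0$. Define
$$
c_\beta=\sum_{\gamma\ge\beta}\frac{(-y_T)^{\gamma-\beta}}{\beta!\,(\gamma-\beta)!}\,\partial_{y_T}^\gamma v .
$$
The binomial theorem gives $v=\sum_\beta y_T^\beta c_\beta$. For $i\in T$, the sum for $\partial_{y_i}c_\beta$ telescopes to zero. Moreover, $\|\partial_t^jc_\beta\|_{L^2(A^P)}\le C\|u\|_{H(A^P)}$ for $0\le j\le r$.

On each box in $A^P$ with rational corners, $c_\beta$ therefore agrees almost everywhere with a function of $(y_S,t)$. Outside a single null set of points $(y_S,t)$, these functions agree whenever two boxes overlap. The slices $A(y_S;t)$ of $A^P$ are connected. It follows that $c_\beta$ is a function of $(y_S,t)$ on all of $A^P$.

Let $W$ be the projection of $A_\theta^P$ onto the variables $(y_S,t)$. By Fubini's theorem and (7),
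$$
\theta\sum_{j=0}^r\|\partial_t^jc_\beta\|^2_{L^2(W)}\le C\|u\|^2_{H(A^P)} . \tag{8}
$$

*Step 3: extension.* Each nonempty vertical fibre of $W$ is an interval $(0,\tau(y_S))$ with $b\le\tau(y_S)\le3b$. For almost every such $y_S$, we have $c_\beta(y_S,\cdot)\in H^r(0,\tau(y_S))$. Fix a bounded linear extension operator $H^r(0,1)\to H^r(\mathbb R)$, and apply it to these functions after dilation by $\tau(y_S)$. For all other $y_S$, take zero. This yields an extension $\tilde c_\beta\in L^2((0,1)^S;H^r(\mathbb R))$. No regularity in $y_S$ is needed here.

Let $F_{S,\beta}$ be the result of integrating $\tilde c_\beta$ from $0$, $r$ times in each variable $y_i$ with $i\in S$. Then $\partial_S^rF_{S,\beta}=\tilde c_\beta$, and (8) gives
$$
w_S\|F_{S,\beta}\|^2_{\mathcal H_S}\le C\ell^m\|u\|^2_{H(A^P)} .
$$
Put $u_S=\sum_\beta y_T^\beta F_{S,\beta}$. By statement 1,
$$
\|u_S\|^2_{H(A_\theta^P)}\le Cw_S\sum_\beta\|F_{S,\beta}\|_{\mathcal H_S}^2 .
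$$

On $A_\theta^P$ we have $\partial_S^ru_S=v$. Every set $S'$ that was processed earlier contains an index from $T$, so $\partial_{S'}^ru_S=0$. Thus the new remainder $u-u_S$ has the required properties.

Each of the $2^m$ stages multiplies the number of sets by at most $C\ell$ and the norm bounds by at most $C\ell^m$. It discards measure at most $C\ell^m\eta$ from each set. This proves the lemma. ∎

### 4.3 The top layer

The main point of the next lemma is the factor $\delta$, which holds uniformly in $\lambda$.

**Lemma 5.** *There is a set $Z\subset B_0$ with $|Z|\le C\ell^C\eta$ such that, for all $0<\delta\le b$ and $\lambda\ge2$,*
$$
\int_{B_0\setminus Z}\int_{P(y)-\delta}^{P(y)}k_{B_0^P}(y,t)\,dt\,dy\le C\ell^C\,\delta\,\lambda(\log\lambda)^m .
$$

*Proof.* Let $Z$ be the exceptional set of Lemma 4. It suffices to bound the integral with $B_0\setminus Z$ replaced by one of the sets $B$ of that lemma.

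Let $\mathcal H$ be the Hilbert space of families $F=(F_{S,\beta})$, with
$$
\|F\|^2=\sum_{S,\beta} w_S\|F_{S,\beta}\|^2_{\mathcal H_S},\qquad\text{and write}\qquad \Sigma F=\sum_{S,\beta} y_T^\beta F_{S,\beta}.
$$
Let $M=\lfloor b/\delta\rfloor\ge b/(2\delta)$. For $0\le j<M$, consider the disjoint layers
$$
\Lambda_j=\{(y,t):y\in B,\ P(y)-(j+1)\delta<t<P(y)-j\delta\}\subset B^P .
$$
Define positive operators $G_j$ on $\mathcal H$ by $\langle G_jF,F\rangle=\lambda^{2r}\|\Sigma F\|^2_{L^2(\Lambda_j)}$.

*Step 1: all layers together.* By statement 1 of Lemma 4,
$$
\sum_j\langle G_jF,F\rangle\le C\lambda^{2r}\sum_{S,\beta}w_S\|F_{S,\beta}\|^2_{L^2((0,1)^S\times(0,1))} .
$$
The right-hand side defines a block diagonal operator on $\mathcal H$. The weights cancel against those in the norm. So the eigenvalues of a block are at most $C\lambda^{2r}a_n(Q)^2$, where $Q$ is the unit cube of dimension $|S|+1\le m+1$.

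In particular, the $G_j$ are of trace class, and we can define
$$
\Delta_0=0,\qquad\Delta_j=\log\det(I+G_0+\dots+G_{j-1}).
$$
By (1), $N_Q(\nu)\le C\nu(\log2\nu)^m$ for $\nu\ge1$. Therefore
$$
\sum_n\log\big(1+\lambda^{2r}a_n(Q)^2\big)=2r\int_1^\infty\frac{N_Q(\nu)}{1+(\nu/\lambda)^{2r}}\,\frac{d\nu}\nu\le C\lambda(\log\lambda)^m .
$$
The min–max principle now gives $\Delta_M\le C\lambda(\log\lambda)^m$. Hence there is an index $0\le j<M$ with
$$
\Delta_{j+1}-\Delta_j\le\Delta_M/M\le C\delta\lambda(\log\lambda)^m . \tag{9}
$$

*Step 2: translation.* Translation by $\delta$ in the variable $t$ is unitary on $\mathcal H$, and it conjugates $G_i$ to $G_{i+1}$. The operator $X=I+G_1+\dots+G_j$ thus satisfies $\log\det X=\Delta_j$, while $\log\det(X+G_0)=\Delta_{j+1}$. Let $\sigma_i$ be the eigenvalues of $X^{-1/2}G_0X^{-1/2}$. Then
$$
\operatorname{tr}\big((X+G_0)^{-1}G_0\big)=\sum_i\frac{\sigma_i}{1+\sigma_i}\le\sum_i\log(1+\sigma_i)=\Delta_{j+1}-\Delta_j . \tag{10}
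$$

*Step 3: return to $k$.* For $x\in\Lambda_0$, let $e_x\in\mathcal H$ represent the functional $F\mapsto\Sigma F(x)$. Then $G_0=\lambda^{2r}\int_{\Lambda_0}e_x\otimes e_x\,dx$.

Given $f\in H(B_0^P)$, choose $F$ as in Lemma 4. By continuity, $f=\Sigma F$ at every point of $B^P$. We have
$$
\langle(X+G_0)F,F\rangle\le C\ell^C\lambda^{2r}\big(\|f\|^2_{L^2(B_0^P)}+\lambda^{-2r}\|f\|^2_{H(B_0^P)}\big).
$$
The Cauchy–Schwarz inequality gives $f(x)^2\le\langle(X+G_0)F,F\rangle\,\langle(X+G_0)^{-1}e_x,e_x\rangle$. Taking the supremum over $f$, we find
$$
k_{B_0^P}(x)\le C\ell^C\lambda^{2r}\langle(X+G_0)^{-1}e_x,e_x\rangle .
$$
The integral of the right-hand side over $\Lambda_0$ is $C\ell^C\operatorname{tr}((X+G_0)^{-1}G_0)$. The result follows from (9) and (10). ∎

## 5 The rate of approximation

From here on, constants may depend on $\Omega$, $s$, $r$ and $d$, unless stated otherwise.

### 5.1 The boundary layer

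**Theorem 6.** *Let Assumption 1 hold. There are $C$ and $\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and $\lambda\ge2$,*
$$
\int_{\{x\in\Omega:\ \delta\le\operatorname{dist}(x,\partial\Omega)<2\delta\}}k_\Omega\le C\,\delta^{1-(d-1)/s}\,|\log\delta|^C\,L(\lambda).
$$

*Proof.* Let $m=d-1$. By (3), it suffices to prove the same bound in each chart for the set
$$
\Gamma=\{(y,t):y\in Y',\ \delta\le g(y)-t<2\delta\}.
$$
Cover $Y'$ by $\mathcal O(\delta^{-m/s})$ cubes $Q'$ of side $\rho=c\delta^{1/s}$. We show that the part of $\Gamma$ above one such cube contributes at most $C\delta|\log\delta|^CL(\lambda)$.

Let $Q$ be the open cube of side $2\rho$ concentric with $Q'$. Let $P_0$ be the Taylor polynomial of $g$ of degree $\lceil s\rceil-1$ at the centre. If $c$ is small, then $|g-P_0|\le\delta/8$ on $Q$. Put $P=P_0-\delta/2$, so that $b\le P\le3b$ on $Q$ for small $\delta$.

After a translation, Lemma 5 applies with $B_0=Q$, layer thickness $2\delta$ and $\eta=\delta^{m+1}$. Its constants are the same for all cubes. It gives an exceptional set $Z$ with $|Z|\le C|\log\delta|^C\delta^{m+1}$.

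We remove $Z$ by averaging over horizontal shifts $z\in[-c'\delta,c'\delta]^m$. Write $P_z=P(\cdot-z)$. Recall that $g$ is Lipschitz and that $\delta\le\delta^{1/s}$. For small $c'$ and $\delta$ we therefore have
$$
Q'\subset Q+z\subset Y,\qquad \delta/4\le g-P_z\le3\delta/4\ \text{ on }Q+z .
$$
Thus the shifted column $(Q+z)^{P_z}$ lies in $\Omega$. Its top layer of thickness $2\delta$ contains the part of $\Gamma$ above $Q'$. By (4) and Lemma 5,
$$
\int_{\{(y,t)\in\Gamma:\ y\in Q',\ y-z\notin Z\}}k_\Omega\le C\delta|\log\delta|^CL(\lambda).
$$

For small $\delta$ we have $|Z|\le\frac12(2c'\delta)^m$. So for each $y\in Q'$, at least half of the shifts satisfy $y-z\notin Z$. Averaging over $z$ gives the claim, at the cost of a factor $2$. ∎

### 5.2 The optimal error

**Theorem 7.** *Let $\Omega$ satisfy Assumption 1, and let $r\ge1$ be an integer.*

1. *If $s>d-1$, then, as $n\to\infty$,*
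$$
a_n(\Omega)\sim\left(\frac{|\Omega|}{\pi^d(d-1)!}\,\frac{(\log n)^{d-1}}n\right)^r .
$$
2. *If $1\le s\le d-1$, then $a_n(\Omega)\le C\,n^{-rs/(d-1)}(\log n)^C$ for $n\ge2$.*

*Proof.* Let $s>d-1$ and $\varepsilon>0$. The bounds of Theorem 6 are summable over dyadic values of $\delta$. So the integral of $k_\Omega$ over a sufficiently thin neighbourhood of the boundary is at most $\varepsilon L(\lambda)$, for all $\lambda\ge2$. Covering the rest of $\Omega$ by a fine grid, we find disjoint open cubes $Q_1,\dots,Q_K\subset\Omega$, independent of $\lambda$, with
$$
\int_{\Omega\setminus\bigcup_iQ_i}k_\Omega\le\varepsilon L(\lambda). \tag{11}
$$
By (4), $\mathcal D_\Omega\le\sum_i\mathcal D_{Q_i}+\varepsilon L$. Together with (1) and Lemma 1, this gives
$$
\limsup_{\lambda\to\infty}\mathcal D_\Omega(\lambda)/L(\lambda)\le\kappa c_d|\Omega|+\varepsilon.
$$

For the lower bound, take a cube $Q_0\supset\Omega$. Divide it into equal cubes $Q$, so small that those contained in $\Omega$ have total volume at least $|\Omega|-\varepsilon$. Using (4) twice,
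$$
\mathcal D_\Omega\ge\int_\Omega k_{Q_0}\ge\mathcal D_{Q_0}-\sum_{Q\not\subset\Omega}\mathcal D_Q .
$$
Hence $\liminf\mathcal D_\Omega/L\ge\kappa c_d(|\Omega|-\varepsilon)$. Since $\varepsilon$ is arbitrary, Lemma 1 gives $N_\Omega(\lambda)\sim c_d|\Omega|L(\lambda)$. This is equivalent to the first statement.

Now let $s\le d-1$. For large $\lambda$, put $E=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge1/\lambda\}$. We sum Theorem 6 over the dyadic layers that meet $E$ and add the interior contribution $\mathcal O(L(\lambda))$. This gives
$$
\int_Ek_\Omega\le C\lambda^{(d-1)/s}(\log\lambda)^C .
$$

To verify (5), note that every $\varphi\in H^r(0,2h)$ satisfies
$$
\|\varphi\|_{L^2(0,h)}\le C\|\varphi\|_{L^2(h,2h)}+Ch^r\|\varphi^{(r)}\|_{L^2(0,2h)} .
$$
This follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $r$. Apply it with $h=C_0/\lambda$ along the vertical lines in each inner box, in the variable $g(y)-t$. By (3), the segments $0<g(y)-t<h$ cover $\Omega\setminus E$, and the segments $h<g(y)-t<2h$ lie in $E$.

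Hence (5) holds with $M$ independent of $\lambda$. Lemma 1 yields $N_\Omega(\lambda)\le C\lambda^{(d-1)/s}(\log\lambda)^C$, which implies the second statement. ∎

### 5.3 Sharpness of the threshold

A small bump on the boundary carries its own functions of one variable, independently of all other bumps. A boundary of low regularity has room for many bumps.

**Theorem 8.** *For every $1\le s\le d-1$ there is a bounded connected domain $\Omega$ of class $C^s$ such that, for some $c,C>0$ and all $n\ge2$,*
$$
a_n(\Omega)\ge c\,n^{-rs/(d-1)}(\log n)^{-C}.
$$

*Proof.* Let $m=d-1$. Fix $\omega\in C_c^\infty((0,1)^m)$ with $0\le\omega\le1$ and $\omega=1$ on a nonempty open set. For each large $j$, choose $M_j\asymp2^{jm}/j^2$ disjoint cubes $y_0+2^{-j}(0,1)^m$ in the slab
$$
\{y\in(0,1)^m:1/(j+1)<y_1<1/j\}.
$$
On each of them set $g(y)=h_j\,\omega(2^j(y-y_0))$, where $h_j=2^{-js}/j$. Set $g=0$ elsewhere. The bumps have disjoint supports and $C^s$ norms $\mathcal O(1/j)$, so $g\in C^s(\mathbb R^m)$.

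Let $\Omega_0\subset\{t<0\}$ be a bounded connected $C^\infty$ domain that contains $(-1,2)^m\times(-1,0)$. Then
$$
\Omega=\Omega_0\cup\{(y,t):0\le t<g(y)\}
$$
is a connected domain of class $C^s$.

For a cube of level $j$, let $f=t^r$ on the part of $\Omega\cap\{t>0\}$ above that cube, and $f=0$ elsewhere. Near each point of $\Omega$, this function is either $\max(t,0)^r$ or zero. So $f\in H(\Omega)$, its derivatives with respect to $y$ vanish, and
$$
\|f\|^2_{H(\Omega)}\le C2^{-jm}h_j,\qquad\|f\|^2_{L^2(\Omega)}\ge c\,2^{-jm}h_j^{2r+1}.
$$
The $M_j$ functions of level $j$ have disjoint supports. By the min–max principle, $a_{M_j}(\Omega)\ge c\,h_j^r$. For a given $n$, take the smallest $j$ with $M_j\ge n$. ∎

### 5.4 Domains with corners

Section 4 also applies to domains with edges and corners, such as nonconvex Lipschitz polyhedra. In this case we do not obtain the exact power of the logarithm.

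**Theorem 9.** *If $\Omega$ is a bounded semialgebraic Lipschitz domain, then $a_n(\Omega)\le Cn^{-r}(\log n)^C$ for $n\ge2$.*

*Proof.* A dilation replaces the norms by equivalent ones, so we may assume $\Omega\subset(0,1)^d$. Apply Lemma 5 with $m=d$, $B_0=\Omega$, $P\equiv\delta=b=1/3$ and $\eta=\lambda^{-K}$, where $K$ is a large constant. Testing with functions that do not depend on $t$ shows that $k_\Omega(x)\le b\,k_{\Omega\times(0,b)}(x,t)$. Hence
$$
\int_{\Omega\setminus Z}k_\Omega\le C\lambda(\log\lambda)^C.
$$

The Sobolev embedding gives $H(\Omega)\subset H^1(\Omega)\subset L^q(\Omega)$ for some $q>2$. By Hölder's inequality, $\|f\|_{L^2(Z)}\le C|Z|^{1/2-1/q}\|f\|_{H(\Omega)}$. For large enough $K$, this is at most $C\lambda^{-r}\|f\|_{H(\Omega)}$. Thus (5) holds for $E=\Omega\setminus Z$, and Lemma 1 applies. ∎

### 5.5 Approximation from point samples

Let $g_n(\Omega)$ be the smallest worst-case $L^2(\Omega)$ error, on the unit ball of $H(\Omega)$, of a linear method that uses $n$ function values in $\Omega$.

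**Corollary 10.** *Under Assumption 1 with $s>d-1$, we have $g_n(\Omega)\asymp n^{-r}(\log n)^{r(d-1)}$.*

*Proof.* Clearly $g_n\ge a_{n+1}$. Dolbeault, Krieg and Ullrich [9, Theorem 1] prove that there is a universal $c\in\mathbb N$ with
$$
g_{cn}^2\le \frac1n\sum_{i>n}a_i^2
$$
for every separable reproducing kernel Hilbert space whose kernel has finite trace. For $H(\Omega)$ the trace is $\sum_ia_i^2$, which is finite by Theorem 7. The same theorem gives the order of both bounds. ∎

The method in [9] is a weighted least squares fit.

## 6 Wavelet extension on a sparse grid

We now assume that $\Omega\subset[1/4,3/4]^d$, and we use the wavelets of §2.2.

### 6.1 An enriched frame

The algorithms of [7] rest on the fact that the boundary causes a correction of comparatively low rank. The next theorem is a counterpart for the approximation space on a sparse grid. It includes the bound on the coefficients that regularized frame approximations require [1].

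**Theorem 11.** *Let Assumption 1 hold with $s>d-1$. There are spaces $\mathcal E_J\subset H(\Omega)$ with $\dim\mathcal E_J=o(n_J)$ as $J\to\infty$, with the following property. For every $f\in H(\Omega)$ there are $u\in\mathcal V_J$ and $e\in\mathcal E_J$, depending linearly on $f$, such that*
$$
\|f-u-e\|_{L^2(\Omega)}\le C\,2^{-rJ}\|f\|_{H(\Omega)} .
$$
*Both $\|e\|_{H(\Omega)}$ and the $\ell^2$ norm of the wavelet coefficients of $u$ are at most $C\|f\|_{H(\Omega)}$. The constant $C$ depends only on $d$, $r$ and the wavelets.*

*Proof.* Write $D=\partial_1^r\cdots\partial_d^r$. Extend $Df$ by zero to $\Xi$, and integrate it from $0$, $r$ times in each variable. Multiply the result by a fixed function in $C_c^\infty(\Xi)$ that equals $1$ on $[1/4,3/4]^d$. This gives a periodic function $F$ with $\|F\|_{H(\Xi)}\le C\|f\|_{H(\Omega)}$ and $DF=Df$ on $\Omega$. We take $u=F_J$, as in (2).

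Let $\mathcal N(U)=\{v\in H(U):Dv=0\}$. The remainder $f-F$ lies in $\mathcal N(\Omega)$. Let $\mathcal E_J$ be spanned by the singular functions of the embedding $\mathcal N(\Omega)\to L^2(\Omega)$ whose singular value is at least $2^{-rJ}$. Let $e$ be the orthogonal projection of $f-F$ onto $\mathcal E_J$ in $H(\Omega)$. All the stated norm bounds follow. It remains to estimate $\dim\mathcal E_J$.

Define $k^0_U$ and $\mathcal D^0_U$ as in §3.2, with $\mathcal N(U)$ in place of $H(U)$. Then $k_U^0\le k_U$, the monotonicity (4) holds for $k^0$, and $\dim\mathcal E_J\le2\mathcal D^0_\Omega(2^J)$.

On a cube $Q$, let $\pi_i$ be the orthogonal projection of $H(Q)$ onto the functions that are polynomials of degree less than $r$ in $x_i$. By the tensor product structure, $D$ is injective on the range of $\prod_i(I-\pi_i)$. Moreover $D\prod_i(I-\pi_i)=D$. Every $v\in\mathcal N(Q)$ therefore satisfies $\prod_i(I-\pi_i)v=0$, that is,
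$$
v=\sum_{i=1}^d\pi_i\prod_{j<i}(I-\pi_j)\,v .
$$

The range of $\pi_i$ is the tensor product of an $r$-dimensional space with the space $H$ in $d-1$ variables. By (1) in dimension $d-1$, the singular values of $\mathcal N(Q)\to L^2(Q)$ are thus $\mathcal O(n^{-r}(\log n)^{r(d-2)})$. It follows that $\mathcal D_Q^0(\lambda)=o(L(\lambda))$.

With the cubes of (11), we obtain
$$
\mathcal D^0_\Omega\le\sum_i\mathcal D^0_{Q_i}+\varepsilon L=(\varepsilon+o(1))L.
$$
Since $\varepsilon$ is arbitrary, $\dim\mathcal E_J=o(L(2^J))=o(n_J)$. ∎

### 6.2 The need for enrichment

Without the spaces $\mathcal E_J$, the exponent can drop even on an analytic domain.

**Proposition 12.** *Let $d=2$ and $\Omega=\{x:1/8<|x-(\frac12,\frac12)|<1/4\}$. Suppose that the primal scaling function $\phi$ is continuous. For every large $J$ there is a nonzero $f\in H(\Omega)$ with*
$$
\inf_{u\in\mathcal V_J}\|f-u\|_{L^2(\Omega)}\ge c\,2^{-(2r/3+1/6)J}\|f\|_{H(\Omega)} ,
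$$
*where $c>0$ does not depend on $J$. The exponent $2r/3+1/6$ is smaller than $r$.*

*Proof.* Fix $\zeta\in C_c^\infty(\mathbb R)$ with $\int\zeta\tilde\psi=1$, and let $\zeta_{jl}=2^{j/2}\zeta(2^j\cdot-l)$. For large $j\le J$, choose $l$ such that $\zeta_{jl}$ and $\tilde\psi_{jl}$ are supported in $I=(5/8-C_12^{-j},\,5/8)$. These heights lie just below the top of the hole. The function
$$
f(y,t)=\zeta_{jl}(t)\,\mathbf 1_{\{y>1/2\}}
$$
has its jump inside the hole. It is therefore smooth on $\Omega$, with $\|f\|_{H(\Omega)}\le C2^{rj}$.

Let $u\in\mathcal V_J$ and $h=2^{j-J-1}$. By biorthogonality, $\varphi(y)=\int u(y,t)\tilde\psi_{jl}(t)\,dt$ lies in the scaling space of mesh size $h$. On $[-1,1]$, the function $z\mapsto\varphi(\frac12+hz)$ thus belongs to the fixed finite-dimensional space $X$ spanned by the integer translates of $\phi$.

The step function $\mathbf 1_{\{z>0\}}$ is not in $X$, since $\phi$ is continuous. By finite dimensionality, there is an $\varepsilon_0>0$ such that its distance to $X$ in $L^2(\varepsilon_0<|z|<1)$ is positive.

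For a suitable $C_2$, the set $\{C_22^{-j/2}<|y-\frac12|<\frac18\}\times I$ lies in $\Omega$. Take the smallest $j$ with $C_22^{-j/2}\le\varepsilon_0h$. Then $j=2J/3+\mathcal O(1)$ and $h\asymp2^{-J/3}$. The Cauchy–Schwarz inequality in $t$ gives
$$
\|f-u\|_{L^2(\Omega)}\ge c\,\big\|\mathbf 1_{\{y>1/2\}}-\varphi\big\|_{L^2(\varepsilon_0h<|y-1/2|<h)}\ge c'h^{1/2}.
$$
Dividing by $\|f\|_{H(\Omega)}\le C2^{2rJ/3}$ proves the claim. ∎

## 7 Concluding remarks

Mixed smoothness on the domain alone is enough to remove the dimension from the exponent of the $L^2$ error, provided that the boundary is of class $C^s$ with $s\ge d-1$. For smaller $s$ this fails in general. For $s>d-1$, the leading term of the optimal error depends on the domain only through its volume. In that case, all but a vanishing fraction of a space of optimal order can consist of standard wavelets on a bounding box.

Our results concern $L^2$, integer $r$ and fixed $d$. The constants that come from the semialgebraic decompositions may be very large. We have not determined the power of the logarithm for $s\le d-1$, or for domains with corners.

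We have counted degrees of freedom and samples, not operations. The spaces $\mathcal E_J$ are defined by singular functions, and the points of Corollary 10 come from an existence theorem. Whether approximations of this accuracy can be computed in nearly linear time on every smooth domain is left open.

## References

[1] B. Adcock and D. Huybrechs, *Frames and numerical approximation*, SIAM Rev., 61 (2019), pp. 443–473.

[2] B. Adcock and D. Huybrechs, *Approximating smooth, multivariate functions on irregular domains*, Forum Math. Sigma, 8 (2020), e26.

[3] K. I. Babenko, *Approximation by trigonometric polynomials in a certain class of periodic functions of several variables*, Soviet Math. Dokl., 1 (1960), pp. 672–675.

[4] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[5] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

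[6] H.-J. Bungartz and M. Griebel, *Sparse grids*, Acta Numer., 13 (2004), pp. 147–269.

[7] V. Coppé and D. Huybrechs, *Efficient function approximation on general bounded domains using wavelets on a cartesian grid*, arXiv:2004.03537, 2020.

[8] R. A. DeVore, S. V. Konyagin, and V. N. Temlyakov, *Hyperbolic wavelet approximation*, Constr. Approx., 14 (1998), pp. 1–26.

[9] M. Dolbeault, D. Krieg, and M. Ullrich, *A sharp upper bound for sampling numbers in $L_2$*, Appl. Comput. Harmon. Anal., 63 (2023), pp. 113–134.

[10] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[11] D. Dũng, V. Temlyakov, and T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, 2018.

[12] M. Griebel and H. Harbrecht, *On the construction of sparse tensor product spaces*, Math. Comp., 82 (2013), pp. 975–994.

[13] C. Guillet, *Error estimates for sparse tensor products of B-spline approximation spaces*, ESAIM Math. Model. Numer. Anal., 60 (2026), pp. 1549–1573.

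[14] A. Herremans and D. Huybrechs, *Sampling theory for function approximation with numerical redundancy*, preprint, 2025.

[15] D. Krieg, *Tensor power sequences and the approximation of tensor product operators*, J. Complexity, 44 (2018), pp. 30–51.

[16] S. N. Kudryavtsev, *Extending functions from Nikolskii–Besov spaces of mixed smoothness beyond domains of certain kind*, arXiv:2101.04029, 2021.

[17] T. Kühn, W. Sickel, and T. Ullrich, *Approximation of mixed order Sobolev functions on the $d$-torus: asymptotics, preasymptotics, and $d$-dependence*, Constr. Approx., 42 (2015), pp. 353–398.

[18] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, and H. Woźniakowski, *On decompositions of multivariate functions*, Math. Comp., 79 (2010), pp. 953–966.

[19] Yu. Netrusov and Yu. Safarov, *Weyl asymptotic formula for the Laplacian on domains with rough boundaries*, Comm. Math. Phys., 253 (2005), pp. 481–509.

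[20] E. Pauwels, F. Bach, and J.-P. Vert, *Relating leverage scores and density using regularized Christoffel functions*, in Advances in Neural Information Processing Systems 31, 2018.

[21] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, *Gaussian process optimization in the bandit setting: no regret and experimental design*, in Proceedings of the 27th International Conference on Machine Learning, 2010.

[22] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
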